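# Exact Sensitivity Rates of Deep ReLU Networks: Only the Last $m^{1/3}$ Layers Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayou, Doucet and Rousseau (2019) showed that the Neural Tangent Kernel (NTK) at the Edge of Chaos grows linearly with the depth $L$. This suggests that deeper networks need smaller weight changes, and hence smaller learning rates, to learn. Yet in their experiments the smallest useful learning rate hardly depends on $L$, an effect they left unexplained. We determine the exact order of the largest change that a perturbation of the weights can produce in the normalized output of a ReLU network of finite width $m$. If every layer moves by at most $\beta$ in operator norm, this order is $\min\{\beta L,\beta^{3/5}m^{1/5}\}$, while the NTK predicts $\beta L$. The upper bound is uniform over perturbations and holds up to depths exponential in $m$. A single gradient step attains it. We deduce that, near initialization, a deep network can change its predictions only through its last $O(m^{1/3})$ layers. The other layers may move by a constant fraction of their norm, and the network still gives almost all inputs the same label. This yields a lower edge for the learning rate passband that does not depend on the depth once $L\ge m^{1/3}$.

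## 1 Introduction

A randomly initialized deep network is a trivial classifier, and training has to move the weights far enough to change this. The required distance limits how small the learning rate can be. It also decides whether a first order expansion around the initial weights can describe training. In this paper we study this distance when the width is finite and the depth is arbitrary.

**Neural Tangent Kernel.** At fixed depth, a sufficiently wide network trains like its linearization (Jacot et al., 2018; Lee et al., 2019). At the Edge of Chaos (EOC), every layer contributes equally to the diagonal of the NTK. In the linearized model, small changes in $L$ layers therefore add up to a change $L$ times larger in the output. At initialization the kernel is close to its infinite-width limit as soon as the width exceeds the depth by logarithmic factors (Buchanan et al., 2021). One might expect the linearized prediction to be accurate in the same range.

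**Information propagation.** At the EOC (Schoenholz et al., 2017), the angle between the representations of two inputs decays like $1/l$ in a ReLU network. Hayou et al. (2019) used this rate to find the large depth limit of the NTK. We show that the same weak contraction also erases the effect of weight changes, even when these are chosen adversarially with full knowledge of the network.

**Contributions.**

- We prove a perturbation bound that does not depend on the depth (Theorem 1). In particular, a relative change $\delta$ in every layer turns the last hidden representation by an angle $O(\delta^{2/5})$.
- We compute the exact nonlinear response to one gradient step (Theorem 2). It shows that the exponents in Theorem 1 are optimal (Corollary 1).
- We show that, for any input distribution, all networks in a large neighbourhood of the initialization are trivial classifiers (Theorem 3). If $L\gg m^{1/3}$, this neighbourhood contains the ball in which NTK training takes place. We deduce a lower edge for the learning rate passband (Corollary 2).

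Table 1 summarizes the comparison with the linearized model.

| | Linearized model | Network |
|---|---|---|
| Largest output change, each layer moved by $\beta$ | $\beta L$ | $\min\{\beta L,\ \beta^{3/5}m^{1/5}\}$ |
| Largest output change at Euclidean distance $\rho$ | $\rho L^{1/2}$ | $\min\{\rho L^{1/2},\ \rho^{3/4}m^{1/8}\}$ |
| Distance needed to change one prediction | $L^{-1/2}$ | $\min\{L,m^{1/3}\}^{-1/2}$ |
| Learning rate needed to do so in one step | $L^{-1}$ | $\min\{L,m^{1/3}\}^{-1}$ |

*Table 1: Orders of magnitude for $1\ll L\ll m$. The network's output is normalized as in Section 2. Precise conditions are in Sections 3 and 4.*

**Related work.** The closest uniform bound is that of Allen-Zhu et al. (2019). They show that a relative change $\delta$ in every layer moves the hidden vectors by $\tilde O(\delta L^{5/2})$, provided $\delta\le L^{-9/2}$ up to logarithmic factors. The linearization bound of Cao and Gu (2019) requires $\delta\le L^{-6}$ up to such factors. Theorem 1 allows constant $\delta$, and to our knowledge it is the first bound of this type that does not grow with the depth.

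Jelassi et al. (2023) found that the first order change of the pre-activations after a gradient step grows like $L^{3/2}$. Theorem 2 shows where this growth stops. Bhandarkar and Hanin (2026) study one step in deep linear networks, which lack the contraction used here. Hanin and Nica (2020) and Seleznova and Kutyniok (2022) relate the fluctuations of the NTK to the ratio $L/m$, whereas our effect is already present when $L/m\to0$. Terjék and González-Sánchez (2025) refine the large depth asymptotics of the infinite-width NTK. Section 6 credits the tools we use.

## 2 Neural Networks and Neural Tangent Kernel

Let $\phi(t)=\max(t,0)$ and $\kappa=\sqrt{2/m}$, with $m\ge3$. For a unit vector $x\in\mathbb R^d$, consider the network
$$
h^0=x,\qquad h^l=\kappa\,\phi(W^lh^{l-1})\in\mathbb R^m\quad(1\le l\le L),\qquad f(x,\theta)=W^{L+1}h^L\in\mathbb R. \tag{1}
$$
At the initial value $\theta_0$ of $\theta=(W^1,\dots,W^{L+1})$, all entries are independent $\mathcal N(0,1)$. This is the NTK parameterization at the EOC, $(\sigma_b,\sigma_w)=(0,\sqrt2)$, with the first layer's constant absorbed in $x$. None of our bounds depends on $d$.

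For a perturbation $\Delta=(\Delta^1,\dots,\Delta^{L+1})$, we write $\|\Delta^l\|_{\rm op}$ for the operator norm of one layer and $\|\Delta\|_2$ for the Euclidean norm of all entries. For comparison, the square layers have $\|W^l\|_{\rm op}\approx2\sqrt m$.

When $L\ll m$, the vectors $h^l$ and the gradients $\nabla_{W^l}f$ have norm close to one at initialization. The linearization $f(x,\theta_0)+\langle\nabla f(x,\theta_0),\Delta\rangle$ thus gives the middle column of Table 1. Moreover, on a fixed set of distinct unit inputs, the infinite-width NTK matrix satisfies
$$
\hat K^L/L\to\tfrac34I+\tfrac14\mathbf 1\mathbf 1^\top
$$
(Hayou et al., 2019, Theorem 1). NTK training therefore fits any fixed labels to fixed accuracy in time $O(1/L)$, and it moves the weights by $O(L^{-1/2})$.

The norm of $h^L$ has no effect on the predicted label, and it degenerates when $L\gg m$. We factor it out and study
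$$
\bar f(x,\theta)=\frac{f(x,\theta)}{\|h^L(x,\theta)\|},\qquad \psi(\Delta)=\angle\big(h^L(x,\theta_0+\Delta),\,h^L(x,\theta_0)\big).
$$
The normalized output $\bar f$ has the sign of $f$. It is standard Gaussian at initialization, given that $h^L\neq0$. The letters $C,c$ denote positive absolute constants.

## 3 Sensitivity in the Large Depth Limit

### 3.1 A bound that does not depend on the depth

**Theorem 1 (Only the last layers count).** *There exist $C,c>0$ with the following property. Let $L\ge1$, let $x$ be a unit vector, and let $k\ge C$ be an integer with $k^2\log m\le m$. With probability at least $1-CLe^{-cm}-Ce^{-m/k^2}$, every $\Delta$ such that*
$$
\max_l\|\Delta^l\|_{\rm op}\le c\sqrt m\qquad\text{and}\qquad\sum_{l>L-k}\|\Delta^l\|_{\rm op}\le\sqrt{m/k^3} \tag{2}
$$
*satisfies $h^L(x,\theta_0+\Delta)\ne0$ and*
$$
\psi(\Delta)\le\frac Ck,\qquad|\bar f(x,\theta_0+\Delta)-\bar f(x,\theta_0)|\le C\sqrt{m/k^3}.
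$$

Theorem 1 is proved in Section 7.1. The bound on the output is of the size that the last $k$ layers alone would produce in the linearized model. The other layers add nothing to it, although there may be exponentially many of them and each may move by a constant fraction of its norm. The statement is uniform in $\Delta$, so it covers weights produced by any algorithm from any data.

Taking $k=\lfloor\delta^{-2/5}\rfloor$ gives a Hölder estimate. If $(\log m/m)^{5/4}\le\delta\le c$ and $\|\Delta^l\|_{\rm op}\le\delta\sqrt m$ for all $l$, then the representation turns by at most $C\delta^{2/5}$.

### 3.2 The exact response to a gradient step

Let $(A,B)$, with $A\ge0$, solve
$$
A'=\tfrac23\big(B^2-A^{3/2}\big),\qquad B'=1-B\sqrt A,\qquad A(0)=B(0)=0. \tag{3}
$$
By Appendix Lemma 3, the solution is unique and positive for $s>0$. It satisfies $B(s)\sim s$ as $s\to0$, and it tends to $(1,1)$ as $s\to\infty$.

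**Theorem 2 (One gradient step).** *Fix $\gamma>0$ and let $m,L\to\infty$ with $L\le m^{1-\gamma}$. Let $\Delta=\eta\nabla_\theta f(x,\theta_0)$, where $\eta\ne0$ may depend on $f(x,\theta_0)$. Assume that*
$$
\ell:=\Big(\frac{\pi^2m}{3\eta^2}\Big)^{1/5}\in[m^\gamma,m^{1/2-\gamma}]
$$
*with probability tending to one. Then*
$$
\bar f(x,\theta_0+\Delta)-\bar f(x,\theta_0)=(1+o_P(1))\,\eta\,\ell\,B(L/\ell),\qquad
\psi(\Delta)=\frac\pi\ell\Big(\sqrt{A(L/\ell)}+o_P(1)\Big).
$$

Theorem 2 is proved in Section 7.2. When $L\ll\ell$ we recover the NTK prediction $\eta L$. When $L\gg\ell$ the response has size $(\pi^2m|\eta|^3/3)^{1/5}$, in which the depth no longer appears.

### 3.3 Exact rates

**Corollary 1.** *Fix $\gamma>0$ and let $m,L\to\infty$ with $\log L=o(m)$. Each of the following holds with probability tending to one, provided the minimum on its right-hand side lies in $[m^{-1/4+\gamma},m^{1/2-\gamma}]$:*
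$$
\sup_{\max_l\|\Delta^l\|_{\rm op}\le\beta}|\bar f(x,\theta_0+\Delta)-\bar f(x,\theta_0)|=\Theta\big(\min\{\beta L,\ \beta^{3/5}m^{1/5}\}\big),
$$
$$
\sup_{\|\Delta\|_2\le\rho}|\bar f(x,\theta_0+\Delta)-\bar f(x,\theta_0)|=\Theta\big(\min\{\rho L^{1/2},\ \rho^{3/4}m^{1/8}\}\big).
$$
*In the first case, if $L\ge(m/\beta^2)^{1/5}$, then also $\sup\psi(\Delta)=\Theta((\beta^2/m)^{1/5})$.*

Thus, for the purpose of moving its output by $R$, the network behaves as if its depth were $\min\{L,(m/R^2)^{1/3}\}$.

## 4 Learning Rate Passband

Changing a predicted label requires $R$ of order one. The relevant depth is therefore
$$
L_*=\min\{L,m^{1/3}\}.
$$

**Theorem 3 (All nearby networks are trivial).** *For every $\delta\in(0,1)$ there exist $a,a'>0$ with the following property. Let $m,L\to\infty$ with $\log L=o(m)$. Let $\nu$ be any distribution of unit inputs, possibly depending on $m$ but not on $\theta_0$. Put $k=\lfloor(m/a^2)^{1/3}\rfloor$ and*
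$$
\mathcal U=\Big\{\Delta:\ \max_l\|\Delta^l\|_{\rm op}\le c\sqrt m,\ \sum_{l>L-k}\|\Delta^l\|_{\rm op}\le a\Big\}.
$$
*For large $m$, with probability at least $1-\delta$, there is a set $\mathcal X$ with $\nu(\mathcal X)\ge1-\delta$ such that $f(x,\theta_0+\Delta)$ has the same sign for all $x\in\mathcal X$ and all $\Delta\in\mathcal U$. Moreover, $\mathcal U$ contains the balls*
$$
\{\max_l\|\Delta^l\|_{\rm op}\le a'/L_*\}\qquad\text{and}\qquad\{\|\Delta\|_2\le a'/\sqrt{L_*}\}.
$$

Here $\nu$ may be the training distribution or the test distribution. With balanced labels, all these networks have accuracy at most $1/2+\delta$. In particular, if $L\gg m^{1/3}$, no network within distance $O(L^{-1/2})$ of the initialization fits the data. Whenever training succeeds at such depths, it has left the region where NTK training takes place.

**Corollary 2 (Lower edge of the passband).** *Let $\mathcal L\ge0$ be a loss. The weights remain in $\theta_0+\mathcal U$ in each of the following cases.*

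1. *We make $T$ updates, each of operator norm at most $\eta G$ in every layer, and $\eta T\le a'/(GL_*)$. This includes SGD with layer gradients bounded by $G$, or clipped at $G$.*
2. *We make $T$ steps with $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\|\theta_{t+1}-\theta_t\|_2^2/(2\eta)$, and $\eta T\le a'^2/(2\mathcal L(\theta_0)L_*)$.*
3. *We follow a path that satisfies the energy inequality of gradient flow, $\int_0^t\|\dot\theta_s\|_2^2\,ds\le\mathcal L(\theta_0)$, and $t\le a'^2/(\mathcal L(\theta_0)L_*)$.*

*The order $1/L_*$ is attained. Suppose $L\le m^{1-\gamma}$ and $M$ is a large enough constant depending on $\delta$. Then, for large $m$, one gradient step with learning rate $M/L_*$ on the logistic loss of one example classifies that example correctly with probability at least $1-\delta$.*

For a fixed training budget $T$, the linearized model puts the lower edge of the passband at order $1/(TL)$. Corollary 2 shows that the edge cannot fall below order $1/(Tm^{1/3})$, however deep the network is. Since $m^{1/3}=10$ at width $1000$, this floor is relevant at ordinary sizes. It gives a mechanism for the flat lower edge reported in Section 4 of Hayou et al. (2019).

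## 5 Conclusion and Limitations

We have shown that the linear growth of the NTK with depth does not translate into a linear growth of what weight changes can achieve. Near initialization, a ReLU network of width $m$ has effective depth $\min\{L,m^{1/3}\}$.

Corollary 2 is a necessary condition for learning. We prove that it is sharp for one example, but not that SGD fits a general dataset above this edge. For unclipped SGD it needs either bounded gradients or the descent condition. Our results concern the direction of $h^L$ and the normalized output, and they do not control the norm of $h^L$. We have not optimized the constants or run experiments. Smooth activations, convolutions and skip connections are not covered.

## 6 Proof techniques

**The exponents.** The following heuristic explains the rates and is not used in the proofs. A perturbation that is spread over $k$ layers and moves the output by $R$ turns the hidden vector by about $R\sqrt{k/m}$. The ReLU erases an angle $\tau$ in about $1/\tau$ layers. The two effects balance when $R=\sqrt{m/k^3}$.

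**Theorem 1.** We follow the set $S_l$ of all deviations that perturbations can produce in layer $l$. The largest output change is essentially its Gaussian width $w(S_l)=\mathbb E\sup_{p\in S_l}\langle v,p\rangle$, where $v$ is standard Gaussian. Each layer can add $\beta$ to this width, and a direct recursion gives only $\beta L$. We use instead
$$
\mathcal W(S)=\mathbb E\exp\sup_{p\in S}G(v,p),\qquad G(v,p)=\langle v,p\rangle-\frac{1-\chi}2\|p\|^2, \tag{4}
$$
for a small constant $\chi>0$. When $\chi=0$ this is the Wills functional (Vitale, 1996; see Mourtada, 2023, for its metric properties). It controls both the width and the radius of $S$ once $\chi>0$.

The key estimate, Appendix Lemma 2, says that a random ReLU layer acts on $\mathcal W$ like a contraction by $1-\epsilon$, at the price of a factor $e^{Cm\epsilon^2}$. The exponent is quadratic in $\epsilon$, so a large contraction is cheap when it is spread over many layers. We decouple the layers with Gordon's inequality, applied to exponential moments as in Stojnic (2013). Gaussian widths were earlier propagated through random ReLU layers by Giryes et al. (2016).

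**Theorem 2.** We condition on the initial forward and backward passes, following Bolthausen (2014) and Yang (2019). The perturbed pass then reduces to two scalars, which follow an Euler scheme for (3).

## 7 Proofs

The Facts and Appendix Lemmas are stated in the appendix. From now on $W^l$ denotes the initial weights. Put
$$
e^0=x,\qquad z^l=W^le^{l-1},\qquad e^l=\phi(z^l)/\|\phi(z^l)\|.
$$
If $\phi(z^l)=0$, let $e^l$ be the first basis vector. Let $P_l$ be the orthogonal projection onto $(e^l)^\perp$. Given the earlier layers, $z^l$ and the restriction of $W^l$ to $(e^{l-1})^\perp$ are independent and standard Gaussian.

For a perturbation $\Delta$, set $p^0=0$ and
$$
\begin{aligned}
b^l&=\Delta^l(e^{l-1}+p^{l-1}),& y^l&=W^lp^{l-1}+b^l,& q^l&=\kappa\big(\phi(z^l+y^l)-\phi(z^l)\big),\\
1/\alpha_l&=\kappa\langle e^l,\phi(z^l+y^l)\rangle,& p^l&=\alpha_lP_lq^l.
\end{aligned} \tag{5}
$$
As long as the $\alpha_l$ are finite, $e^l+p^l=\alpha_l\kappa\phi(z^l+y^l)$. By homogeneity, this vector is a positive multiple of $h^l(x,\theta_0+\Delta)$. Hence
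$$
\tan\psi(\Delta)=\|p^L\|,\qquad\bar f(x,\theta_0+\Delta)=\frac{(W^{L+1}+\Delta^{L+1})(e^L+p^L)}{\sqrt{1+\|p^L\|^2}}. \tag{6}
$$

### 7.1 Proof of Theorem 1

Let $\chi$ and $C_1$ be given by Appendix Lemma 2. We choose a large constant $K$, and then a large integer $k_*$ depending on $K$. We assume $k\ge k_*$, and we take the constant in (2) to be at most $k_*^{-5/2}$. Let $\mathcal B$ be the set defined by (2). For $0\le l\le L$ put
$$
k_l=\max\Big\{k_*,\frac{l-L+k}2\Big\},\qquad\tau_l=\frac{K^3}{k_l},\qquad w_l=\sqrt{m\tau_l^3},\qquad l^-=\max\{0,l-\lfloor k_l\rfloor\}.
$$
Then $k_l\le k$, and $k_l/2\le k_j\le k_l$ for $l^-\le j\le l$. Every $\Delta\in\mathcal B$ satisfies
$$
\sum_{j=l^-+1}^l\|\Delta^j\|_{\rm op}\le\sqrt{m/k_l^3}\le w_l/K. \tag{7}
$$
This follows from the first condition in (2) if $k_l=k_*$, and from the second otherwise.

Let $\mathcal B_l$ be the set of $\Delta\in\mathcal B$ such that
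$$
\|p^{j-1}\|\le\tau_{j-1},\qquad\|q^j\|\le3\tau_j,\qquad\tfrac12\le\alpha_j\le1+\frac K{2k_j}\qquad(1\le j\le l),
$$
and let $S_l=\{p^l:\Delta\in\mathcal B_l\}$. These sets depend only on $W^1,\dots,W^l$. Let $E_l$ be the event that, for all $j\le l$, we have $\mathcal B_j=\mathcal B$, $\sup_{S_j}\|p\|\le\tau_j$ and $w(S_j)\le w_j$. The event $E_0$ always holds. We claim that
$$
\mathbb P(E_{l-1}\setminus E_l)\le Ce^{-2m/k_l^2}. \tag{8}
$$
Fix $l$ and write $\epsilon=K/k_l$.

**Step 1: $\mathcal B_l=\mathcal B$.** Condition on the first $l-1$ layers and assume $E_{l-1}$. For large $k_*$ we have $\tau_{l-1}\le1.01\tau_l$ and $\kappa w_{l-1}\le\epsilon/100$. By (7), $\|b^l\|\le w_{l-1}$. Bernstein's inequality and Fact 2 give
$$
\big|\kappa\|\phi(z^l)\|-1\big|\le\frac\epsilon8,\qquad\kappa\sup_{S_{l-1}}\|W^lp\|\le2\tau_l,\qquad\inf_{S_{l-1}}\langle e^l,W^lp\rangle\ge-2w_{l-1}.
$$
The last bound uses the independence of $e^l$ and $W^lP_{l-1}$. The failure probability is at most $Ce^{-cm\epsilon^2}$, with constants that do not depend on $K$. For large $K$ this is within (8).

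It follows that $\|q^l\|\le\kappa\|y^l\|\le3\tau_l$, and that $1/\alpha_l\le\kappa\|\phi(z^l)\|+\|q^l\|\le2$. Since $e^l$ has non-negative entries,
$$
1/\alpha_l\ge\kappa\langle e^l,z^l+y^l\rangle\ge1-\epsilon/8-3\kappa w_{l-1}\ge1-\epsilon/4 .
$$
Thus $\mathcal B_l=\mathcal B$.

**Step 2: a supermartingale.** Put $\tau=2\tau_l$, $\lambda=\sqrt{m/\tau}$ and $\lambda_j=(1-\epsilon)^{l-j}\lambda$. For $l^-\le j\le l$ define
$$
\Pi_j=2\lambda\sum_{i=l^-+1}^j\|\Delta^i\|_{\rm op},\qquad F_j=\mathbb E_v\exp\sup_{\Delta\in\mathcal B_j}\big[G(v,\lambda_jp^j)-\Pi_j\big].
$$
We show that for $l^-<j\le l$,
$$
\mathbb E[F_j\mid W^1,\dots,W^{j-1}]\le e^{C_1m\epsilon^2}F_{j-1}. \tag{9}
$$

For any fixed vector $q$, integrating out $\langle v,e^j\rangle$ gives
$$
\mathbb E[e^{G(v,q)}\mid P_jv]\ge e^{G(v,P_jq)}.
$$
So replacing $p^j$ by $\alpha_jq^j$ can only increase $F_j$. Next, with $\mu=\lambda_{j-1}$, we have
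$$
2\lambda\|\Delta^j\|_{\rm op}\ge\mu\|b^j\|=\mu\|y^j-W^jp^{j-1}\|.
$$
Write $q(y)=\kappa(\phi(z^j+y)-\phi(z^j))$, and treat $y^j$ and $\alpha_j$ as free variables. We obtain
$$
F_j\le\mathbb E_v\exp\sup\big[G(v,\alpha\lambda_jq(y))-\mu\|y-W^jp^{j-1}\|-\Pi_{j-1}\big].
$$
The supremum is over $\Delta\in\mathcal B_{j-1}$ with $\|p^{j-1}\|\le\tau$, over $\alpha\in[\frac12,1+\epsilon]$, and over $y$ with $\|q(y)\|\le3\tau$.

This index set does not involve $W^jP_{j-1}$. We may therefore apply Appendix Lemma 1 conditionally on $v$, $z^j$ and the earlier layers. With $t=\|p^{j-1}\|$ and $r=y-t\xi$, the bracket is replaced by
$$
\Big[G(v,\alpha\lambda_jq(t\xi+r))-\mu\|r\|-\frac\chi2\mu^2t^2\Big]+\Big[G(\zeta,\mu p^{j-1})-\Pi_{j-1}\Big].
$$
The first term is at most the variable $Y$ of Appendix Lemma 2, taken with parameter $\lambda_j$. That lemma applies for large $k_*$, because $e^{-2K}\lambda\le\lambda_j\le\lambda$ and $m\epsilon^2\ge m/k^2\ge\log m$. The exponential of the supremum of the second term has expectation at most $F_{j-1}$. Since $Y$ is independent of $\zeta$, (9) follows.

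**Step 3: closing the induction.** If $l^-=0$, then $F_{l^-}=1$. Otherwise $\lambda_{l^-}\le e^{-K/2}\lambda$, and on $E_{l^-}$ Fact 2 gives
$$
\log F_{l^-}\le\lambda_{l^-}\sqrt{m\tau^3}+\lambda_{l^-}^2\tau^2/2\le2e^{-K/2}m\tau .
$$
We also have $k_lm\epsilon^2\le m\tau/K$, and $\Pi_l\le2m\tau/K$ by (7). Apply (9) and Markov's inequality. On $E_{l^-}$, outside an event of probability $e^{-m\tau/K}$, we obtain
$$
\log\mathcal W(\lambda S_l)\le\Big(2e^{-K/2}+\frac{C_1+3}K\Big)m\tau\le\frac{\chi m\tau}8 \tag{10}
$$
for large $K$.

A single point has $\log\mathcal W(\{\lambda p\})=\chi\lambda^2\|p\|^2/2$. So (10) gives $\sup_{S_l}\|p\|\le\tau/2=\tau_l$. Jensen's inequality and (10) then give
$$
\lambda\,w(S_l)\le\frac{\chi m\tau}8+\frac{1-\chi}2\cdot\frac{\lambda^2\tau^2}4=\frac{m\tau}8 .
$$
Hence $w(S_l)\le\sqrt{m\tau^3}/8\le w_l$. This proves (8).

**Step 4: the output.** At most $k$ layers have $k_l>k_*$, and $ke^{-m/k^2}\le1$. Summing (8) shows that $E_L$ has the required probability. On $E_L$ we have $\psi(\Delta)\le\tau_L\le2K^3/k$.

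The row $W^{L+1}$ is independent of $S_L$. By Fact 2, except with probability $4e^{-m\tau_L/2}$,
$$
\sup_{S_L}|W^{L+1}p|\le2w_L\qquad\text{and}\qquad|W^{L+1}e^L|\le\sqrt{m\tau_L}.
$$
By (6), the normalized output then changes by at most
$$
\tau_L^2\sqrt{m\tau_L}+2w_L+\|\Delta^{L+1}\|_{\rm op}\le4w_L\le C\sqrt{m/k^3}.\qquad∎
$$

### 7.2 Proof of Theorem 2

The notation $\tilde O$ hides powers of $\log m$. All estimates below hold in all layers simultaneously, with probability tending to one. Put $\sigma=1/\ell$, so that $\sigma$ and $\kappa/\sigma$ are both $O(m^{-\gamma})$.

**Step 1: conditioning.** Let $D^l=\mathrm{diag}(\mathbb 1\{z_i^l>0\})$. Define the normalized backward pass by
$$
n^{L+1}=1,\qquad u^l=(W^{l+1})^\top n^{l+1},\qquad n^l=D^lu^l/\|D^lu^l\|.
$$
Then
$$
\nabla_{W^l}f=\Gamma_l\,n^l(e^{l-1})^\top,\qquad\Gamma_l=\prod_{j<l}\kappa\|\phi(z^j)\|\prod_{j=l}^L\kappa\|D^ju^j\| .
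$$
Reveal the forward pass, then the backward pass, then the perturbed forward pass. Put $t_l=\|p^l\|$ and $R_l=\langle u^l,p^l\rangle$, with $R_0=0$. At each stage, the unrevealed part of each matrix is standard Gaussian. Hence there are standard Gaussian vectors $\zeta^l,\xi^l$, independent of each other and of the $z^j$, such that
$$
u^l=P_l\zeta^l+a_le^l,\qquad y^l=t_{l-1}\big(\xi^l-\langle n^l,\xi^l\rangle n^l\big)+(R_{l-1}+\eta\Gamma_l)\,n^l. \tag{11}
$$
Here $a_L=W^{L+1}e^L$, and
$$
a_{l-1}=a_l\frac{\|\phi(z^l)\|}{\|D^lu^l\|},\qquad\|D^lu^l\|^2=\|D^l\zeta^l\|^2+a_l^2-\langle\zeta^l,e^l\rangle^2 .
$$

We now drop the layer index where possible. The entries of $z,\zeta,\xi$ and the numbers $\langle e,\zeta\rangle$, $\langle e,\xi\rangle$, $\langle n,\xi\rangle$ are at most $\log m$ in absolute value. The norms $\kappa\|\phi(z)\|$, $\kappa\|D\zeta\|$ and $\kappa\|D\xi\|$ are $1+\tilde O(\kappa)$.

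The partial products of $\kappa^2\|\phi(z^j)\|^2$, and those of $\kappa^2\|D^j\zeta^j\|^2$, are martingales with mean one and variance $O(L/m)$. By Doob's inequality they are uniformly $1+o(1)$. Downward induction on $l$ now gives $a_l=\tilde O(1)$ and $\Gamma_l=1+o(1)$. It follows that
$$
u_i=\zeta_i+\tilde O(\kappa),\qquad n_i=\kappa D_{ii}\zeta_i+\tilde O(\kappa^2),\qquad\langle e,n\rangle=\tilde O(\kappa).
$$

**Step 2: one layer.** Write $t=t_{l-1}$ and $\varrho=\kappa(R_{l-1}+\eta\Gamma_l)$. Suppose that $t=O(\sigma)$ and $\varrho=O(\sigma^{3/2})$. By (11),
$$
y_i=t\xi_i+\varrho D_{ii}\zeta_i+\tilde O(\kappa\sigma).
$$
Let $N(z,y)=\phi(z+y)-\phi(z)-\mathbb 1\{z>0\}y$, applied entrywise, so that $q=\kappa(Dy+N)$. The function $N$ is 1-Lipschitz in $y$ and vanishes if $|z|>|y|$. Its entries are thus $\tilde O(\sigma)$, and they vanish outside the set $\{i:|z_i|\le\sigma\log^2m\}$, which has $\tilde O(m\sigma)$ elements. Therefore
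$$
\langle e,q\rangle=\tilde O(\kappa\sigma+\sigma^3)=\tilde O(\sigma^2),\qquad1/\alpha=\kappa\|\phi(z)\|+\langle e,q\rangle=1+o(\sigma). \tag{12}
$$

We need two sums:
$$
\kappa^2\sum_i\Big[\big(\phi(z_i+t\xi_i)-\phi(z_i)\big)^2-D_{ii}t^2\xi_i^2\Big]=-\frac2\pi(t-\arctan t)+\tilde O(\kappa\sigma^{5/2}), \tag{13}
$$
$$
\kappa^2\sum_i\zeta_iN(z_i,t\xi_i+\varrho D_{ii}\zeta_i)=-\frac\varrho\pi\arctan\sqrt{t^2+\varrho^2}+\tilde O(\kappa\sigma^{3/2}). \tag{14}
$$
For deterministic $t$ and $\varrho$, the main terms are the expectations. For (13) this is Fact 3. For (14), Gaussian integration by parts in $\zeta_i$ gives the expectation
$$
-2\varrho\,\mathbb P(z_1>0,\ z_1+t\xi_1+\varrho\zeta_1<0).
$$
After truncating the Gaussians at $\log m$, the summands are $\tilde O(\sigma^2)$ and $\tilde O(\sigma)$ respectively. They are non-zero with probability $\tilde O(\sigma)$. Bernstein's inequality gives the stated errors, with failure probability smaller than any power of $m$. The summands are Lipschitz in $(t,\varrho)$, so a grid of polynomial size makes (13) and (14) uniform in $(t,\varrho,\sigma)$. We may therefore use them at the random values of these parameters.

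Since $Dn=n$, (11) gives $\kappa^2\|Dy\|^2=\varrho^2+t^2(1+\tilde O(\kappa))$. The difference $\|q\|^2-\kappa^2\|Dy\|^2$ is the sum (13) with $y_i$ in place of $t\xi_i$. This replacement changes the sum by $\tilde O(\sigma^{7/2})$. Using $t_l^2=\alpha^2(\|q\|^2-\langle e,q\rangle^2)$ and (12), we get
$$
t_l^2=t^2-\frac2{3\pi}t^3+\varrho^2+o(\sigma^3). \tag{15}
$$

Similarly, $\kappa^2\langle u,Dy\rangle=\kappa\|Du\|\varrho=\varrho(1+\tilde O(\kappa))$. The term $\kappa^2\langle u,N\rangle$ differs from the sum (14) by $\tilde O(\kappa\sigma^2)$. Using $R_l=\alpha(\langle u,q\rangle-a_l\langle e,q\rangle)$ and (12), we get
$$
\kappa R_l=\varrho-\frac{\varrho t}\pi+o(\sigma^{5/2}). \tag{16}
$$

**Step 3: the limit.** Put $A_l=(\ell t_l/\pi)^2$ and $B_l=R_l/(\eta\ell)$. Since $\kappa^2\eta^2\ell^5=2\pi^2/3$, equations (15) and (16) become
$$
A_l-A_{l-1}=\frac{\frac23(B_{l-1}^2-A_{l-1}^{3/2})+o(1)}\ell,\qquad B_l-B_{l-1}=\frac{1-B_{l-1}\sqrt{A_{l-1}}+o(1)}\ell .
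$$
The errors are uniform while $(A_{l-1},B_{l-1})$ stays in a fixed bounded set. By the Arzelà–Ascoli theorem and uniqueness for (3), $(A_l,B_l)-(A,B)(l/\ell)$ tends to zero uniformly for bounded $l/\ell$.

For larger $l/\ell$, use the function $V$ of Appendix Lemma 3. Near $(1,1)$, one step changes $V$ by $(\dot V+o(1))/\ell$, and $\dot V<0$ except at $(1,1)$. The sequence enters any given small sublevel set of $V$ in bounded rescaled time. It then stays in any slightly larger one. The convergence is therefore uniform over all $l\le L$.

If $L/\ell\to0$, every increment of $B_l$ is $(1+o(1))/\ell$. So in all cases $B_L=(1+o(1))B(L/\ell)$. Finally, (6) gives
$$
\bar f(x,\theta_0+\Delta)=\frac{a_L+R_L+\eta\Gamma_{L+1}}{\sqrt{1+t_L^2}},
$$
where $a_L=\bar f(x,\theta_0)$ and $a_Lt_L^2=\tilde O(\sigma^2)=o(|\eta|)$. Since $\ell B(L/\ell)\to\infty$, both claims follow. ∎

### 7.3 Proof of Corollary 1

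Let $R$ be the minimum on the right-hand side, and put $k_R=(m/R^2)^{1/3}$. Checking the two cases of the minimum gives
$$
R=\beta\min\{L,k_R\},\qquad\text{respectively}\qquad R=\rho\sqrt{\min\{L,k_R\}}.
$$

For the upper bounds, take $k=\lfloor k_R/2\rfloor$. In both balls, the sum in (2) is at most $2R\le\sqrt{m/k^3}$; for the Euclidean ball this uses the Cauchy–Schwarz inequality. Also $\beta,\rho\le R=o(\sqrt m)$. Theorem 1 gives the upper bounds.

For the lower bounds, put $L'=\min\{L,\lfloor k_R\rfloor\}$. Apply Theorem 2 to the network formed by the last $L'$ hidden layers and the output layer, with input $e^{L-L'}$. By homogeneity it has the same normalized output as (1). Take $\eta=\beta/2$, respectively $\eta=\rho/(2\sqrt{L'})$. The step lies in the ball because $\Gamma_l=1+o_P(1)$.

Here $\ell=\Theta(k_R^{3/5}L'^{2/5})$. This lies in the range of Theorem 2 for a smaller $\gamma$, and $L'/\ell=O(1)$. The output therefore changes by $\Theta(\eta L')=\Theta(R)$. If $L\ge k_R$, then $L'/\ell=\Theta(1)$, and so $\psi=\Theta(1/k_R)$. ∎

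### 7.4 Proofs of Theorem 3 and Corollary 2

Fix a unit vector $x'$. For another unit vector $x$, let $c_l$ be the cosine between their initial representations in layer $l$. These representations are all non-zero except with probability $2L2^{-m}$. By Fact 3 and Bernstein's inequality, with probability tending to one,
$$
c_l=\hat\phi(c_{l-1})+O(m^{-1/3})
$$
throughout the last $\min\{L,m\}$ layers. The function $\hat\phi(c)-c$ is continuous and non-negative on $[-1,1]$, and it vanishes only at $1$. Hence $c_L\to1$, and $\bar f(x,\theta_0)-\bar f(x',\theta_0)\to0$ in probability, uniformly in $x$.

Call $x$ bad if, for some $\Delta\in\mathcal U$, the sign of $f(x,\theta_0+\Delta)$ differs from that of $f(x',\theta_0)$. For large $m$ we have $a\le\sqrt{m/k^3}\le2a$. Theorem 1 then gives
$$
\mathbb P(x\text{ is bad})\le\mathbb P(|\bar f(x',\theta_0)|\le3Ca)+o(1)\le3Ca+o(1),
$$
which is less than $\delta^2$ for small $a$. By Fubini's theorem and Markov's inequality, the bad set has $\nu$-measure at most $\delta$ with probability at least $1-\delta$.

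The sum that defines $\mathcal U$ has at most $2a^{-2/3}L_*$ terms. So $\mathcal U$ contains both balls when $a'$ is small. This proves Theorem 3.

Case 1 of Corollary 2 is the triangle inequality. In cases 2 and 3, the Cauchy–Schwarz inequality bounds the squared distance from $\theta_0$ by $2\eta T\mathcal L(\theta_0)$ and $t\mathcal L(\theta_0)$ respectively.

For the last assertion, let $y\in\{\pm1\}$ be the label. The step is $\eta\nabla f$ with
$$
\eta=\frac{yM}{L_*\,(1+e^{yf(x,\theta_0)})}.
$$
Theorem 2 applies, so $y\bar f$ increases with probability tending to one. If the example is misclassified, then $|\eta|\ge M/(2L_*)$, and the increase is at least
$$
c\min\{|\eta|L,\ |\eta|^{3/5}m^{1/5}\}\ge cM^{3/5}/2 .
$$
For large $M$, this exceeds $|\bar f(x,\theta_0)|$ with probability at least $1-\delta/2$. ∎

## References

- Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
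- S. Bhandarkar and B. Hanin. Investigating the early signatures of feature learning in deep linear networks. arXiv:2610.37834, 2026.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
- Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.
- Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- R. Giryes, G. Sapiro and A. Bronstein. Deep neural networks with random Gaussian weights: a universal classification strategy? *IEEE Trans. Signal Process.*, 2016.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- B. Hanin and M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
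- S. Hayou, A. Doucet and J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654, 2019.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- S. Jelassi, B. Hanin, Z. Ji, S. Reddi, S. Bhojanapalli and S. Kumar. Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810, 2023.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
- S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- M. Seleznova and G. Kutyniok. Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization. ICML, 2022.
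- M. Stojnic. Lifting/lowering Hopfield models ground state energies. arXiv preprint, 2013.
- D. Terjék and D. González-Sánchez. MLPs at the EOC: spectrum of the NTK. arXiv:2501.13225, 2025.
- R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.
- G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv preprint, 2019.

## Appendix

### A. Some facts on Gaussian processes

**Fact 1 (Gordon, 1985).** Let $(X_{ij})$ and $(X'_{ij})$ be finite centred Gaussian arrays. Suppose that $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EX'_{ij}X'_{i'j'}$, with equality when $i=i'$. Then, for any constants $c_{ij}$, the variable $\max_i\min_j(X_{ij}+c_{ij})$ is stochastically dominated by $\max_i\min_j(X'_{ij}+c_{ij})$.

**Fact 2 (Gaussian concentration and Chevet's inequality; see Ledoux and Talagrand, 1991).** Let $S$ lie in the centred ball of radius $\tau$, and put $Z=\sup_S\langle v,p\rangle$. For $\lambda,r\ge0$,
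$$
\mathbb Ee^{\lambda Z}\le e^{\lambda w(S)+\lambda^2\tau^2/2},\qquad\mathbb P(Z>w(S)+r)\le e^{-r^2/2\tau^2}.
$$
If $W$ is a standard Gaussian matrix with $m$ rows, then
$$
\mathbb P\Big(\sup_S\|Wp\|>\tau\sqrt m+w(S)+r\Big)\le e^{-r^2/2\tau^2}.
$$

**Fact 3 (Cho and Saul, 2009).** If $z,z'$ are standard Gaussian with correlation $\cos\vartheta$, $\vartheta\in[0,\pi]$, then
$$
2\,\mathbb E\phi(z)\phi(z')=\hat\phi(\cos\vartheta):=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi .
$$
Consequently, for independent standard Gaussians $z,\xi$ and $t\ge0$,
$$
2\,\mathbb E\big(\phi(z+t\xi)-\phi(z)\big)^2=t^2-\frac2\pi(t-\arctan t).
$$
For small $t$, this is at most $t^2(1-t/5)$.

### B. Technical lemmas

**Appendix Lemma 1 (Decoupling).** *Let $\mathcal T$ be a set of triples $(p,y,c)\in\mathbb R^N\times\mathbb R^m\times\mathbb R$, and let $\mu>0$. Let $W\in\mathbb R^{m\times N}$, $\xi\in\mathbb R^m$ and $\zeta\in\mathbb R^N$ be independent and standard Gaussian. Then*
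$$
\mathbb E\exp\sup_{\mathcal T}\big[c-\mu\|y-Wp\|\big]\le\mathbb E\exp\sup_{\mathcal T}\Big[c-\mu\big\|y-\|p\|\xi\big\|+\mu\langle\zeta,p\rangle-\frac{\mu^2}2\|p\|^2\Big].
$$

*Proof.* Let $g\sim\mathcal N(0,1)$ be independent of the rest. For $\|u\|=\mu$, put
$$
X_{p,u}=\langle u,Wp\rangle+\mu g\|p\|,\qquad X'_{p,u}=\|p\|\langle u,\xi\rangle+\mu\langle\zeta,p\rangle .
$$
The difference of the covariances is $(\|p\|\|p'\|-\langle p,p'\rangle)(\mu^2-\langle u,u'\rangle)$. It is non-negative, and it vanishes when $p=p'$.

Add $c-\langle u,y\rangle-\mu^2\|p\|^2/2$ to both processes, minimize over $u$, and maximize over $\mathcal T$. Fact 1 extends to these index sets by continuity and monotone convergence. It shows that the right-hand side of the lemma is at least
$$
\mathbb E\sup_{\mathcal T}\ e^{c-\mu\|y-Wp\|}\,e^{\mu g\|p\|-\mu^2\|p\|^2/2}.
$$
Moving the expectation over $g$ inside the supremum can only decrease this quantity. The last factor has mean one, which gives the left-hand side. ∎

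**Appendix Lemma 2 (One layer).** *There exist absolute constants $\chi\in(0,1)$ and $C_1$ with the following property. Suppose that*
$$
0<\epsilon\le\tau\le1/C_1,\qquad m\epsilon^2\ge\log m,\qquad C_1m\le\lambda^2\le m/\tau,
$$
*and put $\mu=(1-\epsilon)\lambda$. For independent standard Gaussian vectors $z,\xi,v\in\mathbb R^m$, let*
$$
Y=\sup\Big[G(v,\alpha\lambda q)-\mu\|r\|-\frac\chi2\mu^2t^2\Big],\qquad q=\kappa\big(\phi(z+t\xi+r)-\phi(z)\big).
$$
*The supremum is over $\alpha\in[\frac12,1+\epsilon]$, $t\in[0,\tau]$ and $r\in\mathbb R^m$ with $\|q\|\le3\tau$. Then $\mathbb Ee^Y\le e^{C_1m\epsilon^2}$.*

*Proof.* We take $\chi\le1/32$. The constants $C$ below depend on neither $\chi$ nor $C_1$. The hypotheses force $m$ to be large when $C_1$ is large.

*Step 1: reduction to fixed parameters.* We always have $G(v,\alpha\lambda q)\le6\lambda\tau\|v\|$, and $6\lambda\tau\le\sqrt m$. By Fact 2,
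$$
\mathbb Ee^{6\lambda\tau\|v\|}\le e^{9\lambda\tau\sqrt m}.
$$
Hence the range $\|r\|\ge18\tau\sqrt m$ contributes at most $1$ to $\mathbb Ee^Y$. By the Cauchy–Schwarz inequality, so does the event $\max\{\|v\|,\|\xi\|\}>m$, whose probability is at most $e^{-cm^2}$.

In the remaining case, round $\alpha$ and $t$ down to grids of mesh $m^{-3}$ in their intervals. Absorb the change of $t\xi$ into $r$, so that $q$ is unchanged. Then round $\|r\|$ up to a positive multiple $\bar r$ of $m^{-3}$. These operations lower the bracket by at most $1$. There are at most $m^{11}$ triples $(\alpha,t,\bar r)$, and $\log m\le m\epsilon^2$. It therefore suffices to prove, for each triple with $\bar r\le19\tau\sqrt m$, that
$$
\log\mathbb E\exp\sup_{\|r\|\le\bar r}G(v,\alpha\lambda q)-\mu\bar r-\frac\chi2\mu^2t^2\le Cm\epsilon^2. \tag{17}
$$

*Step 2: reduction to one neuron.* Put
$$
\Lambda=\alpha\lambda\kappa,\qquad u=\Lambda\kappa\bar r,\qquad\omega=\chi\Lambda^2t^2.
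$$
Then $C_1/2\le\Lambda^2\le8/\tau$, $u\le76\sqrt\tau$ and $\omega\le8\chi t$. Also $\alpha\lambda\bar r=mu/2$.

Add the non-negative term $\Lambda^2(\bar r^2-\|r\|^2)/(2u)$ inside the supremum in (17), and drop the constraint on $r$. The problem separates over coordinates. Since $\Lambda^2\bar r^2/(2u)=mu/4$, the expectation is at most $e^{mu/4}I^m$, where
$$
I=\mathbb E\exp\sup_{r\in\mathbb R}\Big[v(H+J)-\frac{1-\chi}2(H+J)^2-\frac{\Lambda^2r^2}{2u}\Big].
$$
Here $z,\xi,v$ are now scalars, and
$$
y=z+t\xi,\qquad H=\Lambda(\phi(y)-\phi(z)),\qquad J=\Lambda(\phi(y+r)-\phi(y)).
$$
The factor $e^{vH-H^2/2}$ shifts the mean of $v$ by $H$. Therefore
$$
I=\mathbb E\,e^{\chi H^2/2+Q},\qquad Q=\sup_r\Big[(v+\chi H)J-\frac{1-\chi}2J^2-\frac{\Lambda^2r^2}{2u}\Big].
$$

*Step 3: the neuron integral.* Let $\vartheta=u/(1+(1-\chi)u)$.

- If $y>0$, we use $\Lambda|r|\ge|J|$. This gives $Q\le\frac\vartheta2(v+\chi H)^2$.
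- If $y\le0$, then $H\le0$, $J\ge0$ and $\Lambda^2r^2\ge J^2+2\Lambda|y|J$. This gives $Q\le\frac\vartheta2(v-\Lambda|y|/u)_+^2$.

We split $I$ into three terms and use $\chi H^2\le\omega\xi^2$ in each. First, Fact 3 gives
$$
\mathbb Ee^{\chi H^2/2}\le1+\frac\omega4\Big(1-\frac t5\Big)+C\omega^2 .
$$

Second, we have
$$
\mathbb E_ve^{\vartheta(v+\chi H)^2/2}=(1-\vartheta)^{-1/2}\exp\frac{\vartheta\chi^2H^2}{2(1-\vartheta)},\qquad\frac1{1-\vartheta}=1+\frac u{1-\chi u}.
$$
Since $\mathbb P(y>0)=\frac12$, it follows that
$$
\mathbb E\big[\mathbb 1_{y>0}\,e^{\chi H^2/2}(e^Q-1)\big]\le\frac u4-\Big(\frac1{16}-\frac\chi4\Big)u^2+Cu^3+Cu\omega .
$$

Third, given $v$ and $\xi$, the event $\Lambda|y|/u<v$ has probability at most $u|v|/\Lambda$. Hence
$$
\mathbb E\big[\mathbb 1_{y\le0}\,e^{\chi H^2/2}(e^Q-1)\big]\le\frac{Cu}\Lambda\,\mathbb E\big[|v|(e^{\vartheta v^2/2}-1)\big]\le\frac{Cu^2}\Lambda .
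$$

Choose $C_1$ so large that the terms $Cu^3$ and $Cu^2/\Lambda$ are each at most $u^2/128$. Bound $Cu\omega$ by $u^2/128+C'\omega^2$. Since $\omega\le8\chi t$, we can choose $\chi$ so small that the multiples of $\omega^2$ add up to at most $\omega t/40$. We conclude that
$$
\log I\le I-1\le\frac u4-\frac{u^2}{32}+\frac\omega4\Big(1-\frac t{10}\Big).
$$

*Step 4: conclusion.* We have $\mu\ge(1-2\epsilon)\alpha\lambda$, and so
$$
\mu\bar r\ge(1-2\epsilon)\frac{mu}2,\qquad\frac\chi2\mu^2t^2\ge(1-4\epsilon)\frac{m\omega}4 .
$$
The left-hand side of (17) is therefore at most
$$
m\Big(\epsilon u-\frac{u^2}{32}\Big)+m\omega\Big(\epsilon-\frac t{40}\Big).
$$
The first term is at most $8m\epsilon^2$. The second is positive only if $t<40\epsilon$, and in that case $\omega\le8\chi t\le10\epsilon$. This proves (17) with $C=18$. ∎

**Appendix Lemma 3 (The limiting equation).** *Equation (3) has a unique solution. It is positive for $s>0$, satisfies $B(s)\sim s$ as $s\to0$, and tends to $(1,1)$. Moreover, the function*
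$$
V=A^{3/2}-\tfrac32A+\tfrac12B^2-\log B
$$
*has compact sublevel sets in $\{A\ge0,\,B>0\}$ and a unique minimum at $(1,1)$. Its derivative along (3) is*
$$
\dot V=-(\sqrt A-1)(A^{3/2}-1)-\frac{(B-1)(B^2-1)}B .
$$

*Proof.* A local solution exists by Peano's theorem, applied with $A_+$ in place of $A$. It has $A\ge0$, because $A'\ge0$ whenever $A\le0$. Every solution satisfies $B\sim s$ and $A\sim2s^3/9$ as $s\to0$.

For two solutions, let $\mathsf d=|A-\tilde A|+|B-\tilde B|$. Near zero, these asymptotics give
$$
\mathsf d(s)\le C\int_0^sr^{-1/2}\,\mathsf d(r)\,dr ,
$$
so $\mathsf d=0$ by Gronwall's inequality.

The vector field is smooth in the open quadrant and points into it along both positive half-axes. The solution therefore remains positive and unique. The statements about $V$ follow by differentiation. They show that the solution exists for all $s$ and converges to $(1,1)$. ∎
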